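# Boosting Inaccurate Value-Function Learners with Bellman Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a value-function estimate is itself a value function, whose reward is the Bellman error. A secondary learner that computes it exactly therefore repairs the estimate in one step. We determine what the repair costs when the learner is inaccurate. The learner is a black box that accepts any reward and any discount factor up to the original one, $\gamma$. Its sup-norm error is at most $2^{-b}$ times the scale of the problem, measured by the horizon and by the best action's reward in each state. Let $H=1/(1-\gamma)$. For $b\ge7$, we give a deterministic algorithm that finds the optimal value function of any finite MDP to relative error $\epsilon$ with $O(H^{1/(b-6)}\log(1/\epsilon))$ exact Bellman backups and $O(2^b)$ learner calls per backup. Conversely, for $\epsilon<2^{-b-4}$, every deterministic algorithm whose query count is independent of the number of states needs $\Omega(b^{-1}H^{1/(b+8)}\log(1/\epsilon))$ backups, even for policy evaluation. The optimal exponent of the horizon in this model is thus $1/(b\pm O(1))$. If the learner is only run at discount $\gamma$, the number of backups is at least linear in $H$ for every fixed $b$.

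## 1. Introduction

Many reinforcement learning methods improve a value-function estimate by adding basis functions built from its Bellman error. The simplest choice is the error itself, the Bellman error basis function (BEBF; Parr et al., 2007; Xia and Wainwright, 2023). Progress is then slow when the horizon $H=1/(1-\gamma)$ is long. Methods confined to the span of Bellman errors need $\Omega(H)$ iterations in the worst case (Goyal and Grand-Clément, 2023), and similar bounds hold for general matrix-vector algorithms on linear systems (Dereziński et al., 2026).

Sun, Gomez, Ring and Schmidhuber (2011) proposed passing the Bellman error, as a reward, to a secondary learner. The resulting value function, which they call the V-BEBF, is exactly the missing part of the solution. Since a real secondary learner makes mistakes, they suggest adding further V-BEBFs to compensate. Their analysis leaves open how accurate the learner must be, and how many corrections are needed.

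The direct estimate is discouraging. A learner with relative error $\eta$ may multiply the error by about $2\eta H$ at each correction, so convergence is guaranteed only for $\eta$ of order $1/H$. Comparable conditions appear elsewhere:

- The sup-norm guarantee for operator splitting value iteration needs a model with error of order $1/H$ (Rakhsha et al., 2022).
- Variance-reduced value iteration uses a number of samples per correction at least quadratic in $H$ (Sidford et al., 2018; Jin et al., 2024), although a nearly linear number gives constant relative error.
- Standard guarantees for iterative refinement tie the solver's precision to the condition number (Carson and Higham, 2018).

One can also shorten the secondary learner's horizon to $h$ (Efroni et al., 2018; Jin et al., 2025), at the price of about $H/h$ accurately solved subproblems.

In this paper we show that a learner of *fixed* accuracy removes most of the dependence on the horizon, and we find how much must remain. The law is that **doubling the number of exact Bellman backups multiplies the attainable horizon by $\Theta(1/\eta)$**. The upper bound holds for $\eta\le2^{-7}$ and covers optimal control and zero-sum stochastic games. The lower bound covers all deterministic algorithms whose query count is independent of the number of states. It makes no linearity or span assumption and does not charge for learner calls. Multiscale error reduction has been used for products of matrices (Chen et al., 2023), but those arguments rely on linear identities that are unavailable in control.

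Section 2 defines the model and Section 3 states the results. Section 4 describes the algorithm and Section 5 the hard instances. Proofs are in the appendix.

## 2. Background

Fix finite state and action sets and transition matrices $P_a$. Throughout, $\|\cdot\|$ is the sup norm. A *problem* consists of a reward $c(s,a)$ and a discount $\beta\in[0,1)$. We identify it with its Bellman operator

$$(Tu)(s)=\max_a\,[c(s,a)+\beta(P_au)(s)],$$

whose fixed point is written $V(c,\beta)$. The *size* of a reward is

$$|c|=\big\|\max_a c(\cdot,a)\big\|,$$

so that $\|V(c,\beta)\|\le|c|/(1-\beta)$. Policy evaluation is the case of one action, where $|c|=\|c\|$. The goal is to compute $v=V(r,\gamma)$, and we assume $H=1/(1-\gamma)\ge2$.

The *Bellman error* of an estimate $u$ is the reward

$$\delta_T(u)(s,a)=c(s,a)+\beta(P_au)(s)-u(s).$$

Its size is $\|Tu-u\|$. Substitution in the Bellman equation gives

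$$V(\delta_T(u),\beta)=V(c,\beta)-u. \tag{1}$$

For one action this is the V-BEBF identity of Sun et al. (2011). In general it is potential-based shaping (Ng et al., 1999).

An algorithm is given $r$ and $\gamma$, and has two kinds of *queries* to the dynamics.

- A **backup** takes a function $f$ and returns $(P_af)(s)$ exactly, for all $s,a$. One backup yields one Bellman error.
- A call to an **$\eta$-learner** takes a reward $c$ and a discount $\beta\le\gamma$, and returns a function satisfying

$$\|\mathrm{Learn}(c,\beta)-V(c,\beta)\|\le\frac{\eta\,|c|}{1-\beta}. \tag{2}$$

Nothing else is assumed about the learner. In particular, its errors may be systematic, so averaging need not reduce them. We write $\eta=2^{-b}$ with $b>0$ real.

## 3. The cost of correcting an inaccurate learner

**Theorem 1** *Let $b\ge7$ and let $q\ge1$ be an integer. There is a deterministic algorithm that, for every finite MDP and every $\eta$-learner, returns $u$ with*

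$$\|u-v\|\le(8\eta)^q\,H|r|.$$

*It uses at most $2q\,H^{1/(b-6)}$ backups, and at most $\lceil 1/(16\eta)\rceil$ learner calls per backup.*

**Theorem 2** *Let $b>0$ and let $q,Q\ge1$ be integers. There is a number of states $S$ with the following property. Suppose a deterministic algorithm makes at most $Q$ queries on $S$-state problems, of which at most $\frac q2H^{1/(b+8)}$ are backups. Then for some $S$-state Markov chain, some reward with $\|r\|\le1$ and some $\eta$-learner, its output satisfies*

$$\|u-v\|\ge(\eta/16)^q\,H.$$

A large state space is necessary in Theorem 2, because $S$ backups reveal the transition matrix.

To compare the bounds, consider deterministic algorithms whose total query count is bounded independently of the number of states. Let $B$ be the least number of backups with which such an algorithm guarantees error $\epsilon H$ whenever $|r|\le1$. For $b\ge7$ and $\epsilon<\eta/16$,

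$$\frac{\log_2(1/\epsilon)}{7b}\;H^{1/(b+8)}\;\le\;B\;\le\;\frac{6\log_2(1/\epsilon)}{b}\;H^{1/(b-6)}. \tag{3}$$

The upper bound takes $q=\lceil\log_2(1/\epsilon)/(b-3)\rceil$. The lower bound takes the largest $q$ with $(\eta/16)^q>\epsilon$, which is at least $\log_2(1/\epsilon)/(2b+8)$.

The hard instances have one action, so Eq. 3 holds for both evaluation and control. The proof of Theorem 1 uses only that $\max_a$ is monotone and commutes with adding constants and with positive scaling. It therefore also covers zero-sum stochastic games, with the value of a matrix game replacing $\max_a$ in $T$ and in $|c|$.

### 3.1. Comparison with V-BEBFs at a single discount

The scheme of Sun et al. (2011) always runs the secondary learner at discount $\gamma$. Under that restriction, no choice of rewards or weights can avoid a linear dependence on the horizon.

**Proposition 3** *In the setting of Theorem 2, suppose that the algorithm calls the learner only at discount $\gamma$ and makes at most $\eta H/2$ backups. Then its error is at least $\eta H/8$ on some instance.*

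For $b\ge10$, Theorem 1 with $q=2$ goes below this error with $4H^{1/(b-6)}$ backups. The intermediate discounts used in Section 4 are therefore essential.

### 3.2. The assumption on the learner

With several actions, Eq. 2 measures a reward by the best action in each state. It gives the learner no extra allowance because some other action is very bad.

Some such convention is needed. Suppose that the allowance were proportional to $M=\max_{s,a}|c(s,a)|$. Add to the MDP prohibitively expensive actions that jump from any state to any other. They leave $v$ unchanged, but now every $V(c,\beta)$ is within $M$ of a constant function. The learner could answer every call with $1/(1-\beta)\ge1/\eta$ by a constant.

The convention is also attainable. Planning in a sampled model satisfies Eq. 2 at the sample size known for bounded rewards (Li et al., 2020).

**Proposition 4** *Fix $c$, $\beta$ and $\eta,\rho\in(0,1)$, and let $h=1/(1-\beta)$. With $S$ states and $A$ actions, draw $n$ independent successors of each state-action pair, where*

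$$n\ge128\,h\,\eta^{-2}\big(3+\log(2SA(n+1)/\rho)\big).$$

*With probability at least $1-\rho$, the optimal value function of the empirical MDP satisfies Eq. 2.*

## 4. Nested basis construction

By Eqs. 1 and 2, the learner corrects an estimate well when its Bellman error is about $H$ times smaller than its value error. The learner's own output need not have this property. Our main routine restores it, reducing the Bellman error by a large factor while losing only a constant factor in the bound on the value error.

### 4.1. Many subproblems from one backup

Let $T$ have reward $c$, discount $\beta$ and fixed point $v_T$. For $h\ge1$, put $\kappa=h/(h+1)$, and for a function $x$ define

$$T_xw=(1-\kappa)x+\kappa Tw.$$

This is the problem with reward $\kappa c+(1-\kappa)x$ and discount $\kappa\beta$. Its fixed point $Jx$ is the usual proximal step from $x$ (Bertsekas, 2018; Efroni et al., 2018). Since $T$ is nonexpansive, so is $J$, and $Jv_T=v_T$. Rearranging the definition gives, for any $w$,

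$$\|Tw-w\|\le2\|T_xw-w\|+\|w-x\|/h. \tag{4}$$

Now fix a reference function $p$ and write $Jx=p+\kappa\phi$. The fixed-point equation becomes

$$\phi=T(p+\kappa\phi)-p+(x-p)/h.$$

Thus $\phi$ is the value function of the reward $\delta_T(p)+(x-p)/h$ at discount $\kappa\beta$. Since $\kappa/(1-\kappa\beta)\le h$, Eq. 2 yields

$$\Big\|p+\kappa\,\mathrm{Learn}\Big(\delta_T(p)+\frac{x-p}{h},\ \kappa\beta\Big)-Jx\Big\|\le\eta\big(h\|Tp-p\|+\|x-p\|\big). \tag{5}$$

A single backup at a good reference therefore lets the learner evaluate $J$ on a whole ball, with relative error $O(\eta)$.

### 4.2. The recursion

We seek a near-fixed point of $J$ with the anchored iteration of Halpern (1967), using the weights and the step-size argument of Sabach and Shtern (2017). That argument requires successive outputs to be no farther apart than successive inputs, which noisy evaluations may violate. We enforce it by clipping. (Jin et al. (2024) truncate updates for a different purpose, to reduce variance.) Clipping preserves the accuracy of the evaluations, and it lets the iteration make progress for about $1/\eta$ steps.

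Set

$$K=\lceil1/(16\eta)\rceil,\qquad h_k=(64\eta)^{-k}=2^{(b-6)k}.$$

---

**Algorithm 1** $\mathrm{Refine}_k(T,u,E)$

**Input:** problem $T$ with discount $\beta$, estimate $u$, bound $E\ge\|u-v_T\|$

1. **if** $k=0$ **return** $u$
2. $h\leftarrow h_{k-1}$; $\ \kappa\leftarrow h/(h+1)$; $\ x_0\leftarrow u$
3. $p\leftarrow\mathrm{Refine}_{k-1}(T,u,E)$
4. compute $\delta_T(p)$ with one backup
5. **for** $t=0,\dots,K-1$ **do**
6. $\quad f_t\leftarrow p+\kappa\,\mathrm{Learn}\big(\delta_T(p)+(x_t-p)/h,\ \kappa\beta\big)$
7. $\quad$ **if** $t>0$, clip each $f_t(s)$ to the interval $f_{t-1}(s)\pm\|x_t-x_{t-1}\|$
8. $\quad x_{t+1}\leftarrow u+\frac{t+1}{t+3}(f_t-u)$
9. **end for**
10. **return** $\mathrm{Refine}_{k-1}(T_{x_{K-1}},\ f_{K-1},\ E/K)$

---

The first recursive call supplies the reference $p$. The loop then locates a function with much smaller Bellman error, but only to within $E/K$. The second recursive call reduces the Bellman error caused by this inaccuracy. The loop is anchored at $u$ rather than at $p$, which keeps the constants from growing with $k$.

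**Lemma 5** *Let $b\ge7$ and $\|u-v_T\|\le E$. Then $u'=\mathrm{Refine}_k(T,u,E)$ satisfies*

$$\|u'-v_T\|\le3E,\qquad\|Tu'-u'\|\le8E/h_k.$$

*It is computed with $2^k-1$ backups and $K(2^k-1)$ learner calls.*

The algorithm of Theorem 1 alternates $\mathrm{Refine}_k$, for $h_k\ge H$, with one ordinary V-BEBF.

## 5. Hard instances

The lower bound uses two copies of a Markov chain whose rewards have opposite signs. An algorithm must work out which copy each state belongs to. We arrange that a backup spreads this information by only one step, and that the learner need not spread it at all.

A *level chain* is a finite Markov chain $X_t$ whose nodes carry levels $\ell(x)\in\{0,\dots,M\}$, with $M\ge1$. Its start node $o$ has level $M$, and no transition lowers the level by more than one. Call it *$\eta$-hidden at discount $\beta$* if, for every node $x$,

$$\sum_{t\ge1}\beta^t\,\Pr\nolimits_x\big(\ell(X_t)<\ell(x)\big)\le\frac{\eta}{1-\beta}. \tag{6}$$

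Its *value* is $\Delta=\sum_{t\ge0}\gamma^t\Pr_o(\ell(X_t)=0)$.

**Lemma 6** *Take a level chain with $Z$ nodes, and a deterministic algorithm that makes at most $Q$ queries and at most $M-1$ backups on problems with $2^{Q+1}Z$ states. Suppose the chain is $\eta$-hidden at every discount the algorithm may use. Then the algorithm has error at least $\Delta$ for some Markov chain of that size, some reward with $\|r\|\le1$ and some $\eta$-learner.*

It remains to build a chain that reaches level zero quickly although, seen from any node, it is unlikely to be lower at any given future time.

Put $\theta=\eta/4$. An *$(n,w)$-descent* is a random sequence $\ell_0,\dots,\ell_w\in\{0,\dots,n\}$, generated by finitely many random choices, such that $\ell_0=n$, $\ \ell_{t+1}\ge\ell_t-1$, $\ \Pr(\ell_w=0)=\theta$, and

$$\Pr(\ell_t<\ell_s\mid\text{choices up to time }s)\le\eta\qquad\text{for all }s\le t. \tag{7}$$

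The descent *succeeds* if $\ell_w=0$.

**Lemma 7** *For every $\eta\in(0,1)$ and integer $k\ge0$ there is a $(2^k,w)$-descent with $w\le(256/\eta)^k$.*

Two descents in series double the depth but succeed only with probability $\theta^2$. Repeating the pair $O(1/\eta)$ times restores the probability to $\theta$. A similar doubling pattern occurs in reversible computation (Bennett, 1989) and in the East model (Aldous and Diaconis, 2002).

Lemma 6, and hence Theorem 2, also has a randomized version. Fix any $\tau>0$, allow backups to err by $\tau\|f\|$, and give the learner accuracy $\eta+\tau$. With enough states, every randomized algorithm then incurs the stated error with probability at least $2/5$. We make no claim about randomized algorithms with exact backups.

## 6. Conclusion

A secondary learner need not become more accurate as the discount factor approaches one. With $b\ge7$ bits of accuracy it can be boosted to any precision, for control as well as evaluation. Among deterministic algorithms with query counts independent of the number of states, the optimal number of backups grows as $H^{1/(b\pm O(1))}$.

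The results concern sup-norm guarantees. The algorithm assumes exact Bellman errors and clips pointwise, so its estimates need not lie in a fixed linear span. Two questions remain open here: whether every $\eta<1$ permits a sublinear number of backups, and what the law is for learners that are accurate only on average over states.

## Appendix

**Proof of Lemma 5.** The query counts follow directly from the recursion. Since $\eta\le1/128$, we have $K\ge8$ and $13\eta K\le13/16+13/128<1$.

We prove the two bounds by induction on $k$, for all problems at once. For $k=0$ they follow from $\|Tu-u\|\le2\|u-v_T\|$. For $k\ge1$, the induction hypothesis gives $\|p-v_T\|\le3E$ and $h\|Tp-p\|\le8E$.

*Accuracy of the evaluations.* We claim that for $0\le t<K$,

$$\|x_t-v_T\|\le(1+t/K)E,\qquad\|f_t-Jx_t\|\le E/K. \tag{8}$$

The first bound holds at $t=0$. Suppose it holds at $t$, and that both hold earlier. Then $\|x_t-p\|\le5E$. By Eq. 5, the function computed in line 6 is within $13\eta E\le E/K$ of $Jx_t$.

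If clipping lowers its value at $s$, the upper bound $f_t(s)\le(Jx_t)(s)+E/K$ persists. Moreover, because $J$ is nonexpansive,

$$f_t(s)=f_{t-1}(s)+\|x_t-x_{t-1}\|\ge(Jx_{t-1})(s)-\frac EK+\|x_t-x_{t-1}\|\ge(Jx_t)(s)-\frac EK.$$

The case where clipping raises the value is symmetric. This proves the second bound at $t$.

As $Jv_T=v_T$, it follows that $\|f_t-v_T\|\le(1+(t+1)/K)E$. The same bound holds for $x_{t+1}$, which is a convex combination of $u$ and $f_t$. This proves Eq. 8, and also shows that $\|f_t-u\|\le3E$.

*Progress of the loop.* Let $d_t=\|x_{t+1}-x_t\|$. By line 8,

$$x_{t+1}-x_t=\frac{t}{t+2}(f_t-f_{t-1})+\frac{2}{(t+2)(t+3)}(f_t-u),$$

where the first term is absent at $t=0$. Clipping ensures $\|f_t-f_{t-1}\|\le d_{t-1}$, so

$$d_t\le\frac{t}{t+2}d_{t-1}+\frac{6E}{(t+2)(t+3)}.$$

Since $\frac t{t+1}+\frac1{t+3}\le1$, induction gives $d_t\le6E/(t+2)$. Also $\|f_t-x_{t+1}\|\le6E/(t+3)$. Writing $x=x_{K-1}$ and $f=f_{K-1}$, we obtain $\|f-x\|\le12E/K$.

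*The second recursive call.* The fixed point of $T_x$ is $Jx$, and $\|f-Jx\|\le E/K$. The induction hypothesis gives

$$\|u'-Jx\|\le3E/K,\qquad\|T_xu'-u'\|\le8E/(Kh).$$

Hence $\|u'-v_T\|\le3E/K+\|x-v_T\|\le3E$ and $\|u'-x\|\le(3+1+12)E/K$. By Eq. 4,

$$\|Tu'-u'\|\le\frac{32E}{Kh}\le\frac{8E\cdot64\eta}{h_{k-1}}=\frac{8E}{h_k}.\qquad\blacksquare$$

**Proof of Theorem 1.** Let $T$ be the problem $(r,\gamma)$, and let $k=\lceil\log_2H/(b-6)\rceil$. Then $h_k\ge H$ and $2^k\le2H^{1/(b-6)}$. Start with $u=0$ and $E=H|r|$, and repeat $q$ times:

$$p\leftarrow\mathrm{Refine}_k(T,u,E),\qquad u\leftarrow p+\mathrm{Learn}(\delta_T(p),\gamma),\qquad E\leftarrow8\eta E.$$

Suppose $\|u-v\|\le E$ before a repetition. Lemma 5 gives $|\delta_T(p)|\le8E/H$. By Eqs. 1 and 2, the new estimate has error at most $\eta H\cdot8E/H=8\eta E$. Each repetition uses $2^k$ backups, and each backup is followed by at most $K$ learner calls. ■

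**Proof of Lemma 6.** Give each node $x$ a *pool* of $2^{Q+1}$ states. Eventually every state will have a sign $\sigma=\pm1$, and every pool will have two distributions $\mu_x^+,\mu_x^-$, supported on its states of the corresponding sign.

A state of sign $\sigma$ in pool $x$ moves by drawing the next node $y$ of the level chain and then drawing a state from $\mu_y^\sigma$. Its reward is $\sigma$ if $\ell(x)=0$, and zero otherwise. For such a state $s$,

$$(P^tf)(s)=\mathbb E_x\big[\mu^\sigma_{X_t}(f)\big],\qquad t\ge1, \tag{9}$$

where $\mu(f)$ is the mean of $f$ under $\mu$. In particular, $v(s)=\sigma\Delta$ in the pool of $o$.

We choose the signs and distributions while the algorithm runs. An *open* pool holds a list of distributions with disjoint supports, initially its point masses. To *settle* a pool, choose two members of its list as $\mu_x^+$ and $\mu_x^-$. Give the support of $\mu_x^+$ the sign $+1$ and all its other states the sign $-1$. At the start we settle the pools of level zero, which determines $r$.

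Whenever the algorithm submits a function $f$, in either kind of query, we first *equalize* it in every open pool. Sort the list by the mean of $f$, and choose a number $m$ between the two middle means. Pair the lower half of the list with the upper half, and replace each pair by a mixture of its members under which $f$ has mean $m$.

This halves the list and keeps the supports disjoint, so at least two members remain after $Q$ queries. All later members are mixtures of the present ones. Thus every $\mu_y^\sigma(f)$ is now determined, and it is independent of $\sigma$ when $y$ is open.

We maintain that after $j$ backups exactly the pools of level at most $j$ are settled.

*The $j$-th backup.* Equalize $f$, and then settle the pools of level $j$. At settled states, Eq. 9 determines $Pf$. A pool that is still open has level at least $j+1$, so its successors have level at least $j$ and were equalized. There Eq. 9 gives the same value for both signs. We can therefore answer exactly.

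*A learner call $(c,\beta)$.* Equalize $c$. At settled states, return the exact value $\sum_t\beta^tP^tc$. At a state in an open pool $x$, return the average of the values for the two signs. These differ only through visits to settled nodes, all of which have level below $\ell(x)$. Whichever sign is chosen later, the error is at most

$$\|c\|\sum_{t\ge1}\beta^t\Pr\nolimits_x\big(\ell(X_t)<\ell(x)\big)\le\frac{\eta\|c\|}{1-\beta}.$$

Repeated calls receive their earlier answer, and calls that are never made can be assigned exact answers. This defines an $\eta$-learner.

When the algorithm outputs $u$, the pool of $o$ is still open. Take a state $s$ in the support of a member of its list, and settle the pool so that the sign of $s$ satisfies $\sigma u(s)\le0$. Settle the remaining pools arbitrarily. All answers are valid for the resulting chain, and $|u(s)-v(s)|\ge\Delta$. ■

**The randomized version.** Use pools of size $2m$. Assign balanced signs uniformly at random, independently across pools, and let $\mu_x^\sigma$ be uniform on the states of sign $\sigma$. Simulate the answers above, with settling now meaning that a pool's signs are revealed. In place of equalization, replace $\mu_y^\sigma(f)$ by the average of $f$ over the pool whenever $y$ is open.

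In this simulation each query is independent of the signs in the open pools. By Hoeffding's inequality for sampling without replacement, every replacement is accurate to $\tau\|f\|$, except with total probability at most $2QZe^{-m\tau^2/2}$. Choose $m$ so that this is at most $1/10$. Outside that event, all simulated answers meet the relaxed tolerances. If the event occurs, the actual oracles answer exactly from then on.

The simulated output is independent of the sign of a fixed state in the pool of $o$, so it errs there by at least $\Delta$ with probability at least $1/2$. The actual output does so with probability at least $2/5$. By averaging, the same holds for some fixed choice of signs. ■

**Proof of Lemma 7.** For $k=0$, move from level 1 to level 0 with probability $\theta$, and otherwise stay. Given an $(n,w)$-descent, we construct a descent of depth $2n$ from $m=\lceil64/\eta\rceil$ consecutive *trials*, each of length $2w+1$. A trial starts at level $2n$ and proceeds as follows.

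1. With probability $1-a$, it stays at level $2n$ throughout. Otherwise it runs a fresh copy of the given descent, with all levels raised by $n$. This choice is part of the first step.
2. If that run succeeds, it runs a second fresh copy, from level $n$. If the first run fails, it spends the next $w$ steps at level $2n$.
3. In the last step, if the second run has succeeded, the process *locks* with probability $1/2$ and stays at level 0 for all remaining trials. In every other case it moves to level $2n$.

The level never falls by more than one, and the final level is zero exactly when the process locks. This has probability $1-(1-a\theta^2/2)^m$. At $a=1/4$ it is at least $1-e^{-2\theta}\ge\theta$, so we can choose $a\le1/4$ to make it exactly $\theta$. The total length is $m(2w+1)\le256w/\eta$.

It remains to verify Eq. 7. We may assume $\ell_s\ge1$, so the process has not locked. Let the trial containing $s$ start at time $s_0$, so that $s_0\le s\le s_0+2w$. All probabilities below are conditional on the choices up to $s$.

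*Case $t\le s_0+2w$.* If the trial is idle or has been abandoned, the level does not fall. If $s$ and $t$ lie in the same run, Eq. 7 for that run applies. Otherwise $s$ lies in the first run and $t$ comes after it, and there are two possibilities.

- If $\ell_s>n$, then $\ell_t<\ell_s$ requires the first run to succeed. By Eq. 7 at its last step, this has probability at most $\eta$.
- If $\ell_s=n$, then $\ell_t<\ell_s$ requires the fresh second run to be below its starting level. This also has probability at most $\eta$.

When $s=s_0$, the choice in step 1 is still to be made, and the bound improves to $a\eta\le\eta/4$.

*Case $t>s_0+2w$.* The event $\ell_t<\ell_s$ implies one of three events.

- The current trial locks. By the first case, $\ell_{s_0+2w}=0$ has probability at most $\eta$, so this has probability at most $\eta/2$.
- A later trial locks. This has probability at most $\theta=\eta/4$.
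- The trial containing $t$ starts unlocked, and $\ell_t<2n$. By the first case, this has probability at most $\eta/4$.

The three bounds sum to $\eta$. ■

**Proof of Theorem 2.** Let $k=\lfloor\log_2H/(b+8)\rfloor$ and $n=2^k$, so that $n>\frac12H^{1/(b+8)}$. Lemma 7 gives an $(n,w)$-descent with $w\le H$.

Run $q$ independent copies in succession, with levels raised by $(q-1)n,\dots,n,0$. After any failure, move to level $qn$ and stay there. After $q$ successes, stay at level zero. Taking the histories as nodes, together with two absorbing nodes, gives a level chain with $M=qn$.

Eq. 7 holds for this chain at all pairs of times. Within one run it holds by definition. If $\ell_s$ is above the lowest level of its run, then being lower after the run requires success, which has probability at most $\eta$. If $\ell_s$ is the lowest level of its run, then either it is zero or the preceding two observations apply from the start of the next run. The chain is therefore $\eta$-hidden at every discount.

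Since $\gamma^H\ge1/4$ for $H\ge2$, its value satisfies

$$\Delta\ge\theta^q\gamma^{qw}H\ge(\eta/16)^qH.$$

The algorithm makes fewer than $qn$ backups, so Lemma 6 applies. ■

**Proof of Proposition 3.** Let $N=\lfloor\eta H/2\rfloor$. Take a chain that passes deterministically through levels $N+1,N,\dots,1$. It is then absorbed at level 0 with probability $\eta/2$, and at level $N+1$ otherwise. At discount $\gamma$, the sum in Eq. 6 is at most $N+\eta H/2\le\eta H$. Since $N+1\le H$, the value is $\frac\eta2\gamma^{N+1}H\ge\eta H/8$. Apply Lemma 6. ■

**Proof of Proposition 4.** If $|c|=0$, both value functions vanish. Otherwise replace $c$ by $(c+|c|)/(2h|c|)$. Now $\max_ac(s,a)\in[0,1/h]$, so the true value $V$ and the empirical value $u$ lie in $[0,1]$. We must show that $\|u-V\|\le\eta/2$. Put

$$\lambda=\eta/16,\qquad L=\log(2SA(n+1)/\rho),\qquad\zeta=(L+3)/(\lambda n).$$

We use the leave-one-out device of Agarwal et al. (2020). Let $W^{s,y}$ solve the empirical Bellman equation with the value at $s$ fixed to $y\in[0,1]$. It takes values in $[0,1]$, is 1-Lipschitz in $y$, and is independent of the samples at $s$. Moreover $W^{s,u(s)}=u$.

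For a centered variable with $|Y|\le1$, we have $\mathbb Ee^{\pm\lambda Y}\le e^{\lambda^2\operatorname{Var}Y}$. The mean of $n$ independent copies is therefore at most $\lambda\operatorname{Var}Y+L/(\lambda n)$ in absolute value, except with probability $2e^{-L}$.

Apply this to $W^{s,y}$ for all pairs $(s,a)$ and all $y\in\{0,1/n,\dots,1\}$. Rounding $u(s)$ to this grid changes the sampling error by at most $2/n$ and the variance by at most $1/n$. Thus, with probability at least $1-\rho$, at every pair,

$$|\beta(\hat P_a-P_a)u|\le\lambda z+\zeta,\qquad z=\beta\big(P_a(u^2)-(P_au)^2\big).$$

Let $d$ be the Bellman error of $u$ in the true MDP, and let $d^-=\max(-d,0)$. Then $d\le\lambda z+\zeta$ for every action, and $d^-\le\lambda z+\zeta$ for an empirically optimal one. Since $u-\beta P_au=c-d\le1/h+d^-$,

$$G:=\beta P_a(u^2)-u^2\ \ge\ z+(\beta P_au)^2-u^2\ \ge\ z-2/h-2d^-.$$

The Bellman error of $u-\lambda u^2$ is $d-\lambda G$. Considering $d\ge0$ and $d<0$ separately shows that this is at most $\zeta+2\lambda/h$ for every action. By Eq. 1, $V\le u+h\zeta+2\lambda$.

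At an empirically optimal action, the Bellman error of $u+2\lambda u^2$ is

$$d+2\lambda G\ \ge\ -2d^-+2\lambda z-4\lambda/h\ \ge\ -2\zeta-4\lambda/h.$$

By Eq. 1 again, $V\ge u-2h\zeta-4\lambda$. The choice of $n$ gives $2h\zeta+4\lambda\le\eta/2$. ■
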